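\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\FGA}{\ensuremath{\mathrm{FGA}}}
\newcommand{\FS}{\ensuremath{\mathrm{FS}}}
\newcommand{\EA}{\ensuremath{\mathrm{EA}}}
\newcommand{\dec}{\;\mathsf{B}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\Lv}{\mathsf{V}}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Prf}{\mathrm{Prf}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}
\newcommand{\rl}[3]{\dfrac{#2}{#3}\,\mathit{#1}}

\begin{document}

\title{The Price of Decidedness:\\
A Self-Verification Dichotomy for Grounded Finite Set Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Ford's rule ATI declares a universal formula decided once all its
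instances are.  He suggests that this rule may separate a grounded system
that proves its own consistency from a stronger one that cannot.  We
exhibit such an inversion and determine exactly which rules of the same
kind cause it.  Our base system, FGA, is the theory of hereditarily finite
sets with bounded separation and bounded induction, over the first-order
logic of grounded arithmetic.  Contraction, cut and circular definitions
are unrestricted.  Consistency is stated for tree-shaped derivations coded
by von Neumann numbers, on which successor is provably total but addition
is not.  A \emph{status rule} infers a fixed relational, equality-free
first-order sentence from the decidedness of its predicates.  If that
sentence holds in all linearly ordered Kripke models with decided atoms,
then FGA with the rule is sound and proves its own consistency, without a
self-referential axiom.  Otherwise, no consistent elementarily axiomatized
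extension with the rule proves its own consistency.  An algorithm tells
which case obtains.  ATI falls in the second case, and the nonconstructive
comparison of two searches in the first.  For decidedness axioms without
parameters, the boundary lies between $\Pi_1$ and $\Pi_2$ sentences.

\section{Introduction}
\label{sec:intro}

Grounded arithmetic admits arbitrary recursive definitions and stays
consistent by withholding excluded middle.  A hypothesis $\varphi$ can be
discharged into an implication only if it is \emph{decided}, that is, only
if $\varphi\lor\neg\varphi$ has been derived.  Ford~\cite{ford} compares
two such systems, RGA and OGA.  They differ by the rule ATI, which passes
decidedness from the instances of a universal formula to the formula
itself.  He ends with a conjectured \emph{tier inversion}: the weaker
system might verify its own consistency, and the stronger might lose that
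ability just by deciding more.

There is a well-known obstacle to any such example.  By theorems of
Pudl\'ak and Solovay, G\"odel's second theorem applies to Hilbert-style
proofs in very weak classical arithmetics as soon as successor is total,
even if addition and multiplication are
partial~\cite{pudlak,willard16}.  The self-verifying theories of
Willard~\cite{willard01} and Pakhomov~\cite{pakhomov} accordingly give up
either total successor or unrestricted cut.  The Pudl\'ak--Solovay
argument, however, uses nested implications with quantified antecedents,
which grounded logic does not supply.  Ford's suggestion thus raises a
general question: how much decidedness does the second incompleteness
theorem need?  We answer it for all rules of ATI's form, over one natural
base.

\paragraph{One base, many rules.}
The base system \FGA{} combines standard axioms for the hereditarily finite
sets with first-order versions of RGA's logical rules.  To it we may add
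\emph{status rules}.  Each sentence $\Phi$ of pure predicate logic gives
one: if the formulas substituted for the predicate letters are decided,
infer the corresponding instance of $\Phi$.  ATI is the status rule for
$\forall x\,Px\lor\neg\forall x\,Px$.

\paragraph{The dichotomy.}
A status rule is compatible with self-verification over \FGA{} exactly when
its sentence is \emph{linearly valid}, meaning that it holds in every
linearly ordered Kripke model with growing domains and decided atoms.  In
that case \FGA{} plus the rule already proves its own consistency.  In the
other case no consistent elementary extension does.

The reason is quantitative.  A tree-shaped grounded derivation can iterate
successor exponentially often, but its G\"odel number is larger still.  The
code of a derivation therefore provides enough levels of the cumulative
hierarchy to interpret it.  These levels are linearly ordered, so linearly
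valid rules cost almost nothing.  Every other status rule yields a reusable
conditional, with which a derivation can build numbers larger than its own
code.

\paragraph{Scope.}
The results concern \FGA{} and its extensions, and we do not claim that RGA
proves its own consistency.  As in~\cite{pakhomov}, the consistency
statement ranges over von Neumann numbers.  Unlike RGA, our base has only
bounded induction, and its derivations are trees rather than lists of
reusable judgments.  Both departures are needed here: total addition on the
numbers restores G\"odel's theorem, and so does the list format.

\paragraph{Contributions.}
With these conventions, we prove the following.
\begin{itemize}
\item \FGA{} proves its own consistency and each instance of its
  $\Sigma_1$-soundness.  This persists on adding finitely many linearly
  valid status rules, finitely many true bounded axioms, and the
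  decidedness of all $\Pi_1$ sentences (Theorem~\ref{thm:pos}).
\item G\"odel's second theorem holds for elementary extensions of \FGA{}
  with any other status rule, with total addition, or with decidedness
  axioms for all $\Pi_2$ sentences (Theorem~\ref{thm:neg}).
\item The resulting classification of status rules is decidable
  (Corollary~\ref{cor:dich}), and ATI produces a tier inversion over
  \FGA{} (Corollary~\ref{cor:inv}).
\end{itemize}
The proofs are conventional and have not been machine-checked.

\section{Background: Finite Sets and Their Arithmetic}
\label{sec:bg}

\paragraph{The language.}
Terms are built from variables and $0$ by three unary symbols: $S$ for
$x\cup\{x\}$, $\Pw$ for power set, and $\Lv$ for the least level of the
cumulative hierarchy that includes $x$.  Formulas are built from $t\in u$
and $t=u$ by $\neg,\lor,\forall$.  We abbreviate
\[
\varphi\land\psi\equiv\neg(\neg\varphi\lor\neg\psi),\quad
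\varphi\to\psi\equiv\neg\varphi\lor\psi,\quad
\exists x\,\varphi\equiv\neg\forall x\,\neg\varphi,\quad
\varphi\dec\equiv\varphi\lor\neg\varphi .
\]
For $x$ not in $t$, write $\forall x{\in}t\,\varphi$ for
$\forall x(\neg\,x\in t\lor\varphi)$, and $\exists x{\in}t\,\varphi$ for
$\neg\forall x{\in}t\,\neg\varphi$.  A formula of this language is
\emph{bounded} if all its quantifiers have these forms.  The letter
$\theta$ denotes bounded formulas.  Sentences $\forall x\,\theta$,
$\exists x\,\theta$ and $\forall x\exists y\,\theta$ are $\Pi_1$,
$\Sigma_1$ and $\Pi_2$, respectively.  Bound variables may be renamed
freely, and substitution avoids capture.

\paragraph{The axioms.}
All our axioms are bounded formulas, possibly with free variables:
\begin{gather*}
x=x,\qquad x\subseteq y\land y\subseteq x\to x=y,\qquad
\neg\,y\in0,\qquad y\in Sx\leftrightarrow y\in x\lor y=x,\\
y\in\Pw x\leftrightarrow y\subseteq x,\qquad
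y\in\Lv x\leftrightarrow\exists z{\in}x\;y\subseteq\Lv z,\\
\exists y{\in}\Pw x\;\forall z{\in}x\,(z\in y\leftrightarrow\theta)
  \quad\text{($y$ not free in $\theta$)},\tag{Sep}\\
\theta(0)\land\forall x,y,z{\in}\Pw\Lv u\,
  \bigl(\theta(x)\land\theta(y)\land z=x\cup\{y\}\to\theta(z)\bigr)
  \to\theta(u),\tag{Ind}\\
\theta\dec.\tag{Dec}
\end{gather*}
Let \FS{} be the \emph{classical} theory of their universal closures.  It
contains the theory $\mathsf{EA}^{\mathsf{set}}$ of
\cite[Section~3]{pakhomov}, from which we take two groups of facts.

First, \FS{} proves bounded $\in$-induction, the existence of pairs, unions
and products, and the usual properties of the hierarchy.  All its ordinals
are finite, and we call them \emph{numbers}.  The levels $V_n=\Lv n$ are
transitive, $V_{n+1}=\Pw V_n$, and each function symbol maps $V_n$ into
$V_{n+1}$.  Hence, given a number $n$, \FS{} can carry out inductions and
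recursions whose objects all lie in $V_{n+c}$ for a fixed $c$.

Second, cardinal arithmetic interprets elementary arithmetic
$\EA=I\Delta_0+\exp$ in \FS.  The numbers form an initial segment of the
cardinals, with order $\in$ and successor $S$.

\paragraph{Arithmetic on numbers.}
Every elementary relation between the cardinalities of sets $\vec x$ is
expressed by a bounded formula.  Indeed, each power set exponentiates
cardinality, so the quantifiers of its translation can be confined to
$\Pw^c\Lv x_i$, for a fixed $c$ and an $x_i$ of greatest rank.  For a term
$e(\vec x)$ built by addition, multiplication and exponentiation, we write
$y=e(\vec x)$ for the bounded formula saying that $y,\vec x$ are numbers
satisfying this equation.  We put
\[
\Ex(e)\equiv\exists y\,(y=e).
\]
Thus $\Ex(e)$ says that the value of $e$, which always exists as a
cardinal, exists as a number.  The numeral $\bar n$ is $S^n0$, and
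$\Ord(x)$ is the bounded formula saying that $x$ is a number.

\section{The System FGA and Its Status Rules}
\label{sec:system}

\subsection{Shared Rules and Judgments}

Fix any finite list of definitions $D(\vec x)\equiv\delta_D$ of new
predicate symbols.  The body $\delta_D$ has its free variables among
$\vec x$ and is otherwise arbitrary, so the Liar $D\equiv\neg D$ is
allowed.  Defined symbols do not occur in bounded formulas.  Nothing below
depends on the choice of the list.

Judgments have the form $\Gamma\vdash\varphi$, with $\Gamma$ a finite set.
The system \FGA{} (finite-set grounded arithmetic) has the axioms of
Section~\ref{sec:bg} and the rules of Figure~\ref{fig:rules}.  Modus ponens
is derivable.  So are implication introduction and reductio for a decided
hypothesis, and in particular for a bounded one.

\begin{figure}[ht]
\begin{gather*}
\rl{hyp}{}{\Gamma,\varphi\vdash\varphi}\quad
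\rl{ax}{\alpha\text{ an axiom}}{\Gamma\vdash\alpha}\quad
\rl{wk}{\Gamma\vdash\varphi}{\Gamma,\psi\vdash\varphi}\quad
\rl{cut}{\Gamma\vdash\psi\quad\Gamma,\psi\vdash\varphi}{\Gamma\vdash\varphi}
\\[1ex]
\rl{sub}{\Gamma\vdash\varphi}{\Gamma[t/x]\vdash\varphi[t/x]}\quad
\rl{{=}subs}{\Gamma\vdash t=u\quad\Gamma\vdash\varphi[t/x]}
  {\Gamma\vdash\varphi[u/x]}\quad
\rl{{\neg}E}{\Gamma\vdash\psi\quad\Gamma\vdash\neg\psi}{\Gamma\vdash\varphi}
\\[1ex]
\rl{{\neg\neg}^*}{\Gamma\vdash\varphi}{\Gamma\vdash\neg\neg\varphi}\quad
\rl{def^*}{\Gamma\vdash\delta_D[\vec t/\vec x]}{\Gamma\vdash D(\vec t\,)}\quad
\rl{{\neg}def^*}{\Gamma\vdash\neg\delta_D[\vec t/\vec x]}
  {\Gamma\vdash\neg D(\vec t\,)}\quad
\rl{{\lor}I}{\Gamma\vdash\psi_i}{\Gamma\vdash\psi_1\lor\psi_2}
\\[1ex]
\rl{{\lor}E}{\Gamma\vdash\psi_1\lor\psi_2\quad\Gamma,\psi_1\vdash\varphi
  \quad\Gamma,\psi_2\vdash\varphi}{\Gamma\vdash\varphi}\quad
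\rl{{\neg\lor}I}{\Gamma\vdash\neg\psi_1\quad\Gamma\vdash\neg\psi_2}
  {\Gamma\vdash\neg(\psi_1\lor\psi_2)}\quad
\rl{{\neg\lor}E}{\Gamma\vdash\neg(\psi_1\lor\psi_2)}{\Gamma\vdash\neg\psi_i}
\\[1ex]
\rl{{\forall}I}{\Gamma\vdash\psi}{\Gamma\vdash\forall x\,\psi}\quad
\rl{{\forall}E}{\Gamma\vdash\forall x\,\psi}{\Gamma\vdash\psi[t/x]}\quad
\rl{{\neg\forall}I}{\Gamma\vdash\neg\psi[t/x]}
  {\Gamma\vdash\neg\forall x\,\psi}\quad
\rl{{\neg\forall}E}{\Gamma\vdash\neg\forall x\,\psi\quad
  \Gamma,\neg\psi\vdash\varphi}{\Gamma\vdash\varphi}
\end{gather*}
\caption{The rules of \FGA.  Starred rules apply in both directions.  In
$\forall I$ the variable $x$ is not free in $\Gamma$, and in
$\neg\forall E$ it is not free in $\Gamma,\varphi$.}
\label{fig:rules}
\end{figure}

\subsection{Status Rules and Chains}

A \emph{pattern} is a sentence $\Phi$ built by $\neg,\lor,\forall$ from
predicate letters $P_1,\dots,P_q$ applied to variables.  It has no equality
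or function symbols.  Given formulas $\varphi_i(\vec x_i)$, which may have
further free variables as parameters, let $\Phi[\vec\varphi\,]$ result from
replacing each $P_i(\vec y)$ by $\varphi_i(\vec y)$.  The \emph{status
rule} of $\Phi$ is
\[
\frac{\Gamma\vdash\varphi_1(\vec x_1)\dec\quad\cdots\quad
      \Gamma\vdash\varphi_q(\vec x_q)\dec}
     {\Gamma\vdash\Phi[\vec\varphi\,]}\;R_\Phi
\qquad(\text{no variable of any $\vec x_i$ free in $\Gamma$}).
\]
By (Dec), it yields all \emph{bounded instances} of $\Phi$, those in which
each $\varphi_i$ is bounded.  Up to one use of $\forall I$ or $\forall E$
in the premise, ATI is the status rule of $(\forall x\,Px)\dec$.

A \emph{chain} is a classical structure for the predicate letters, together
with an increasing family of nonempty subsets $A_i$ covering it, indexed by
a linear order of \emph{levels}.  Level $i$ \emph{forces} a formula with
parameters in $A_i$ according to these clauses:
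\begin{itemize}
\item an atom or negated atom, if it is true in the structure;
\item $\neg\neg\Psi$, if it forces $\Psi$;
\item $\Psi\lor\Psi'$, if it forces a disjunct, and $\neg(\Psi\lor\Psi')$,
  if it forces both negations;
\item $\neg\forall x\,\Psi(x)$, if it forces $\neg\Psi(b)$ for some
  $b\in A_i$;
\item $\forall x\,\Psi(x)$, if every level $j\ge i$ forces $\Psi(b)$ for
  every $b\in A_j$.
\end{itemize}
A pattern is \emph{linearly valid} if every level of every chain forces it.
Chains with one level show that it is then classically valid.

Three examples locate the boundary.  The pattern of ATI fails when
$A_0=\{0\}$, $A_1=\{0,1\}$ and $P=\{0\}$.  The pattern
$\exists x\,Px\lor\forall x(Px\to(\exists y\,Qy)\dec)$ holds in all chains
with two levels, but fails when $P$ is first inhabited at level $1$ and $Q$
at level $2$.  On the other hand,
\[
\forall x(Px\to\exists y\,Qy)\;\lor\;\forall y(Qy\to\exists x\,Px)
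\]
is linearly valid, since a level that meets $P$ but not $Q$ would be
incomparable with one that meets $Q$ but not $P$.  This last pattern
compares two searches.  It yields the lesser limited principle of
omniscience: of two searches that cannot both succeed, one fails.

\subsection{The Classification}

Derivations are finite trees.  We write them as strings over a fixed finite
alphabet, with each judgment in full.  The \emph{code} of a string is the
number it denotes in a fixed base $\beta\ge4$, using nonzero digits.  A
string of length $L$ thus has code between $\beta^{L-1}$ and $\beta^L$.

An \emph{elementary extension} $U$ adds to \FGA{} finitely many status
rules and an elementary set of axioms.  Let $\Prf_U(p,\gn\varphi)$ be the
direct formalization, as a bounded formula, of ``the number $p$ codes a
$U$-derivation of $\vdash\varphi$.''  Put
\[
\Prov_U(\gn\varphi)\equiv\exists p\,\Prf_U(p,\gn\varphi),\qquad
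\Con(U)\equiv\forall p\,\neg\Prf_U(p,\gn{0\ne0}).
\]
We call $U$ \emph{sound} if its theorems hold in the intended model over
$V_\omega$, described in Section~\ref{sec:sem}.

\begin{thm}[self-verification]
\label{thm:pos}
Let $U$ extend \FGA{} by a finite set $E$ of bounded axioms true in
$V_\omega$, by finitely many rules $R_\Phi$ with $\Phi$ linearly valid, and
optionally by the axioms $\pi\dec$ for all $\Pi_1$ sentences $\pi$.  Then
$U$ is sound, and it derives:
\begin{enumerate}
\item[(i)] that no two numbers code $U$-derivations of a formula and its
  negation, and in particular $\Con(U)$;
\item[(ii)] $\forall p\,(\Prf_U(p,\gn\sigma)\to\sigma)$, for each
  $\Sigma_1$ sentence $\sigma$.
\end{enumerate}
\end{thm}

\begin{thm}[second incompleteness]
\label{thm:neg}
Let $U$ be a consistent elementary extension of \FGA.  Then $U$ does not
derive $\Con(U)$ if any of the following holds:
\begin{enumerate}
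\item[(a)] $U$ derives all bounded instances of some pattern that is not
  linearly valid;
\item[(b)] $U$ derives that any two numbers have a sum;
\item[(c)] $U$ is presented with the axiom scheme $\pi\dec$ for all $\Pi_2$
  sentences $\pi$.
\end{enumerate}
\end{thm}

We prove these in Sections~\ref{sec:self} and~\ref{sec:godel}.  With
Lemma~\ref{lem:finite} they give the classification.

\begin{cor}[dichotomy]
\label{cor:dich}
For every pattern $\Phi$ the following are equivalent, and it is decidable
whether they hold.
\begin{enumerate}
\item $\Phi$ is linearly valid.
\item $\FGA+R_\Phi$ is sound and derives its own consistency.
\item Some consistent elementary extension of \FGA{} with the rule $R_\Phi$
  derives its own consistency.
\end{enumerate}
\end{cor}

\section{Saturated Sets and Finite Chains}
\label{sec:tools}

Fix an elementary extension $U$.  For a set $\Delta$ of formulas,
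$\Delta\vdash\varphi$ means derivability from a finite subset.  Let $X$ be
a set of variables with infinite complement.  A set $\Delta$ of formulas
with free variables in $X$ is \emph{saturated} if it is consistent,
contains each such formula that it derives, contains a disjunct of each of
its disjunctions, and contains with each $\neg\forall x\,\psi$ some
$\neg\psi[u/x]$ with $u\in X$.  Its \emph{terms} are the terms over $X$.

\begin{lem}[saturation]
\label{lem:sat}
If $\Delta\nvdash\varphi$ and infinitely many variables are not free in
$\Delta,\varphi$, then $\Delta$ has a saturated extension that omits
$\varphi$, over a set $X$ containing the free variables of $\varphi$.
\end{lem}

\begin{proof}
This is Henkin's construction.  Put infinitely many fresh variables into
$X$, and list the formulas over $X$, each infinitely often.  When the
current formula is a derivable disjunction, add a disjunct that keeps
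$\varphi$ underivable.  One exists by $\lor E$.  When it is a derivable
$\neg\forall x\,\psi$, add $\neg\psi[u/x]$ for a fresh $u$.  This keeps
$\varphi$ underivable by $\neg\forall E$.  Close the union under
derivability.  The result is consistent by $\neg E$.
\end{proof}

\begin{lem}[transfer]
\label{lem:transfer}
Let $E$ be a set of bounded axioms.  If $\FS+E$ proves
$\forall\vec x\,\exists y\,\theta$, then $\FGA+E$ derives it.  In
particular, the two systems have the same bounded theorems.
\end{lem}

\begin{proof}
Otherwise some saturated $\Delta$ omits $\exists y\,\theta(\vec x,y)$.  Its
terms, modulo the equations in $\Delta$, form a classical structure whose
atomic facts are read from $\Delta$.  A simultaneous induction on formulas
and their negations shows that each member of $\Delta$ without defined
symbols is true there.  By \emph{sub}, the structure satisfies $\FS+E$.  So
some $\theta(\vec x,t)$ is true, and $\neg\theta(\vec x,t)\notin\Delta$.
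By (Dec), $\theta(\vec x,t)\in\Delta$.  Hence
$\exists y\,\theta\in\Delta$, a contradiction.
\end{proof}

\begin{lem}[finite counterexamples]
\label{lem:finite}
A pattern that is not linearly valid fails at level $0$ of a chain
$A_0\subseteq\dots\subseteq A_r$ of finite sets.  Linear validity is
decidable.  If $\Phi$ is linearly valid, \FS{} proves that it holds in
every chain.
\end{lem}

\begin{proof}
Suppose $\Phi$ fails at level $i_0$ of some chain.  We select levels
$i_0\le i_1\le\cdots$ and finite sets $A'_t\subseteq A_{i_t}$, keeping a
finite waiting list.  Begin with a singleton $A'_0$ and process $\Phi$.  At
stage $t$, a formula with parameters in $A'_t$ that is not forced at $i_t$
is \emph{processed} as follows.
\begin{itemize}
\item For a literal do nothing, and for $\neg\neg\Psi$ process $\Psi$.
\item For a disjunction process both disjuncts.  For a negated disjunction
  process a negated disjunct that is not forced.
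\item For $\neg\forall x\,\Psi(x)$ process $\neg\Psi(b)$ for each
  $b\in A'_t$.
\item For $\forall x\,\Psi(x)$ choose $j\ge i_t$ and $b\in A_j$ such that
  $j$ does not force $\Psi(b)$, and put $(j,b,\Psi(b))$ on the list.
\end{itemize}
At stage $t+1$ remove an entry with least $j$, set $i_{t+1}=j$ and
$A'_{t+1}=A'_t\cup\{b\}$, and process its formula.  Taking the least $j$
keeps the levels nondecreasing, so $A'_{t+1}\subseteq A_{i_{t+1}}$.

Each entry produces finitely many entries, all with shorter formulas.  So
the list is empty after some stage $r$.  By induction on formulas, whatever
is processed at stage $t$ is not forced at level $t$ of the chain
$A'_0\subseteq\dots\subseteq A'_r$ with the induced relations.  This proves
the first claim, and shows that linear invalidity is recursively
enumerable.

For fixed $\Phi$, writing out the forcing clauses turns linear validity
into the validity of a first-order sentence about levels and elements.  By
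the completeness theorem, linear validity is recursively enumerable too.  A
logical proof of that sentence can be relativized in \FS{} to any chain.
\end{proof}

\section{Semantics: Verification with Bounded Delay}
\label{sec:sem}

\paragraph{The intended model.}
Evaluate formulas over $V_\omega$ by the strong Kleene scheme, interpreting
the defined symbols by Kripke's least fixed point~\cite{kripke}.  Formulas
without defined symbols get their classical values, and no formula is true
together with its negation.  The rules of Figure~\ref{fig:rules} are sound
for preservation of truth under all assignments.  So is $R_\Phi$ whenever
$\Phi$ is classically valid: its premises say that the $\varphi_i$ define
two-valued relations, and $\Phi[\vec\varphi\,]$ then takes its classical
value.  Thus the systems of Theorem~\ref{thm:pos} are sound, and remain so
when ATI is added.

Self-verification needs a semantics that fits inside a finite level.  Let
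$U$ and $E$ be as in Theorem~\ref{thm:pos}.  \emph{For the rest of this
section we reason in $\FS+E$.}

\subsection{The Verification Relation}

The \emph{size} $|\varphi|$ counts symbols, each variable counting as one.
Suppose we have one or two $U$-derivations, each with at most $s$ nodes.
Let $\ell$ exceed the sizes of their formulas, of the bodies $\delta_D$,
and of the patterns of $U$.  For $j\le s$ put
\begin{equation}
\label{eq:par}
h_j=(j+1)\ell,\quad d_j=2^j\ell,\quad K=h_sd_s,\quad W=(s+3)K,\quad
B=1+(2s+1)W .
\end{equation}
\emph{Assume that $B$ exists as a number.}

Let $\mathfrak V$ be the structure on $V_B$ in which each function symbol
has its true value if that value lies in $V_B$, and value $0$ otherwise.
For $n>B$, read $V_n$ as $V_B$.  If an assignment $a$ takes values in
$V_n$, then the value $t^a$ of a term lies in $V_{n+|t|}$.  We consider
only formulas of size at most $\ell+1$, over the variables of the
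derivations and definitions together with $\ell$ spare ones.

For a \emph{height} $h$, \emph{delay} $d$ and \emph{horizon} $M$, all at
most $B$, define $n\Vdash^h_{d,M}\varphi[a]$ (``$\varphi$ is verified at
level $n$'') by recursion on $h$.  It holds always if $n>M$.  If $n\le M$,
it holds just when $h\ge1$ and one of the following applies, where
$\Vdash'$ is $\Vdash^{h-1}_{d,M}$.
\begin{itemize}
\item $\varphi$ is an $\in$- or $=$-atom or its negation, true in
  $\mathfrak V$ under $a$.
\item $\varphi$ is $\neg\neg\psi$, and $n\Vdash'\psi[a]$.
\item $\varphi$ is $\psi_1\lor\psi_2$, and $n\Vdash'\psi_i[a]$ for some
  $i$.
\item $\varphi$ is $\neg(\psi_1\lor\psi_2)$, and $n\Vdash'\neg\psi_i[a]$
  for both $i$.
\item $\varphi$ is $D(\vec t\,)$, and
  $n\Vdash'\delta_D[a,\vec x\mapsto\vec t^{\,a}]$; likewise with both
  formulas negated.
\item $\varphi$ is $\neg\forall x\,\psi$, and
  $n\Vdash'\neg\psi[a,x\mapsto b]$ for some $b\in V_n$.
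\item $\varphi$ is $\forall x\,\psi$, and $m+d\Vdash'\psi[a,x\mapsto b]$
  whenever $n\le m\le M$ and $b\in V_m$.
\end{itemize}
A universal formula must therefore answer a challenge from level $m$ by
level $m+d$.

All levels above $B$ behave alike and may be identified with $B+1$.
Formulas, assignments and parameters then lie a fixed number of levels
above the larger of $B$ and the codes of the derivations.  So satisfaction
in $\mathfrak V$ and verification are sets, obtained by bounded recursion,
and every induction below is a bounded induction.

Two properties follow at once by induction on $h$.  \emph{Monotonicity}:
verification persists when $n$, $h$ or $d$ increases or $M$ decreases.
\emph{Substitution}: verification depends only on the values of the free
variables, and $\varphi[\vec t/\vec x]$ is verified under $a$ exactly when
$\varphi$ is verified under $a,\vec x\mapsto\vec t^{\,a}$.

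\begin{lem}[bounded truth]
\label{lem:bounded}
Let $|\theta|\le\ell$, and let $a$ send the free variables of $\theta$ into
$V_n$.  Whichever of $\theta,\neg\theta$ is true in $\mathfrak V$ under $a$
is verified at level $n+|\theta|$ with height $|\theta|$, for every delay
and horizon.
\end{lem}

\begin{proof}
Induct on $\theta$.  Atoms and connectives are immediate.  Let $\theta$ be
$\forall x(\neg\,x\in t\lor\psi)$.  By transitivity, each $b\in t^a$ lies
in $V_{n+|t|}$.  The true one of $\psi(b),\neg\psi(b)$ is thus verified at
level $n+|t|+|\psi|\le n+|\theta|$, with height $|\psi|$.  If $\theta$ is
false, such a $b$ witnesses $\neg\theta$.  If $\theta$ is true, a challenge
$b\in t^a$ is answered by $\psi(b)$, and any other challenge by the literal
$\neg\,x\in t$.  Height $|\psi|+2$ suffices in both cases.
\end{proof}

\begin{lem}[contradictions lie near the horizon]
\label{lem:duel}
If $n\Vdash^h_{d,M}\varphi[a]$ and $n\Vdash^{h'}_{d,M}\neg\varphi[a]$, then
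$n+\min(h,h')\,d>M$.
\end{lem}

\begin{proof}
Induct on $h+h'$.  We may assume $n\le M$.  Then $h,h'\ge1$, and $\varphi$
is not an $\in$- or $=$-atom.  If $\varphi$ is a negation, a disjunction or
a defined atom, the clauses give another contradictory pair at level $n$.
Its heights have a smaller sum and no larger minimum, so the induction
hypothesis applies.  If $\varphi$ is $\forall x\,\psi$, take the witness
$b\in V_n$ for $\neg\varphi$ and use it as a challenge to $\varphi$ with
$m=n$.  Then $\psi(b)$ and $\neg\psi(b)$ are verified at level $n+d$, with
heights $h-1$ and $h'-1$.  Hence $n+d+(\min(h,h')-1)d>M$.
\end{proof}

\subsection{Graded Soundness}

At most $2s$ of the optional axioms $(\forall x\,\theta)\dec$ occur in our
derivations.  For each, mark the first $m$, if there is one, such that
$V_m$ contains a counterexample to $\theta$ in $\mathfrak V$.  One of the
$2s+1$ intervals $(n_0,n_0+W]$ with $n_0=1,\,1+W,\dots,1+2sW$ is unmarked.
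Fix such an $n_0$.  Each of these sentences then has either a
counterexample in $V_{n_0}$ or none in $V_{n_0+W}$.

For each \emph{grade} $j\le s$, put $M_j=n_0+W-jK$, and write $\Vdash_j$
for $\Vdash^{h_j}_{d_j,M_j}$.  This relation increases with $j$.  Each
inference will cost one grade.

\begin{lem}[graded soundness]
\label{lem:sound}
Let $\Gamma\vdash\varphi$ conclude a subderivation with $k$ nodes.  Let
$j+k\le s$, let $n\ge n_0$, and let $a$ take values in $V_n$.  If
$n\Vdash_j\gamma[a]$ for all $\gamma\in\Gamma$, then
$n+d_{j+k}\Vdash_{j+k}\varphi[a]$.
\end{lem}

\begin{proof}
Induct on $k$, for all $j,n,a$.  Put $i=j+k-1$ and $d=d_i\ge\ell$.  The
goal is $n+2d\Vdash_{i+1}\varphi[a]$.  This is trivial if $n+d>M_i$, so
assume $n+d\le M_i$.  For a premise $\Gamma\vdash\psi$ with the same
context, the induction hypothesis and monotonicity give
\begin{equation}
\label{eq:prem}
n+d\Vdash_i\psi[a].
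\end{equation}
A substituted term has size at most $\ell$, unless the substitution is
vacuous and the term can be taken to be $0$.  Its value therefore lies in
$V_{n+\ell}$.

\emph{Bounded axioms.}  Since $n+\ell\le B$, no term value is truncated in
evaluating the axiom.  The finitely many individual axioms, including those
of $E$, hold in $\mathfrak V$ under $a$ because they are true.  Instances
of (Dec) hold because satisfaction is classical.  Instances of (Sep) follow
from separation with the satisfaction relation as a parameter.  Instances
of (Ind) follow from (Ind) for the property ``if $w\subseteq\Lv u$ then
$\mathfrak V\models\theta(w)$.''  Now apply Lemma~\ref{lem:bounded}.

\emph{The optional axioms.}  If $\theta$ has a counterexample in $V_{n_0}$,
Lemma~\ref{lem:bounded} verifies $\neg\forall x\,\theta$ at level $n+\ell$.
Otherwise it verifies $\theta(b)$ at level $m+\ell$ for all $m\le M_0$ and
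$b\in V_m$.  This verifies $\forall x\,\theta$.  In either case the axiom
needs height $|\theta|+2\le\ell$.

\emph{Local rules.}  The rules \emph{hyp} and \emph{wk} follow by
monotonicity.  The rules $\neg\neg$, \emph{def}, $\neg$\emph{def},
$\lor I$, $\neg{\lor}I$, $\neg{\lor}E$ and $\neg\forall I$ apply or invert
one clause in \eqref{eq:prem}, using substitution and at most one more unit
of height.  For ${=}\mathit{subs}$, \eqref{eq:prem} gives $t^a=u^a$, and
substitution applies.  For \emph{sub}, use the induction hypothesis at
level $n+\ell$ under $a,x\mapsto t^a$.  The resulting level is
$n+\ell+d\le n+2d$.

\emph{The rules cut, $\lor E$ and $\neg\forall E$.}  Let the first premise
have $k_1$ nodes.  Its conclusion is verified at grade $j+k_1$ and level
$n_1=n+d_{j+k_1}\le n+d\le M_{j+k_1}$.  At that grade and level we thus
have the new hypothesis of a side premise: the cut formula, one disjunct,
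or $\neg\psi$ under $a,x\mapsto b$ for some $b\in V_{n_1}$.  We also have
$\Gamma$ there.  That side premise has at most $k-1-k_1$ nodes, so the
induction hypothesis gives $n_1+d\Vdash_i\varphi$.  In the last case the
value of $x$ affects neither $\Gamma$ nor $\varphi$.

\emph{The rule $\forall I$.}  Let $m\ge n$ and $b\in V_m$.  The context is
verified at level $m$ under $a,x\mapsto b$, so
$m+d\Vdash_i\psi[a,x\mapsto b]$.  By monotonicity this gives the universal
clause at grade $i+1$.

\emph{The rule $\forall E$.}  In \eqref{eq:prem}, take the challenge
$b=t^a$ at level $m=n+d$.

\emph{The rule $\neg E$.}  By \eqref{eq:prem} and Lemma~\ref{lem:duel},
$n+d+K>M_i$.  Hence $n+d>M_{i+1}$, and every formula is verified at level
$n+d$ and grade $i+1$.

\emph{A rule $R_\Phi$.}  Put $M=M_{i+1}$.  We may assume $n\le M$.  For a
tuple $\vec b$ from $V_M$, let $m(\vec b)$ be the least $m\ge n$ with
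$\vec b$ in $V_m$.  As in the case of $\forall I$, the premise for
$\varphi_r$ shows that $\varphi_r(\vec b)$ or $\neg\varphi_r(\vec b)$ is
verified at grade $i$ and level $m(\vec b)+d$.  Declare $P_r(\vec b)$ true
exactly when the former is.  This makes
$V_n\subseteq\dots\subseteq V_M$ a chain.

We claim that if level $m$ of this chain forces a subformula or negated
subformula $\Psi$ of $\Phi$, then
\[
m+d\Vdash^{h_i+|\Psi|}_{d,M}\Psi[\vec\varphi\,]
\]
under the corresponding assignment.  Induct on $|\Psi|$.  For literals this
is the definition of the $P_r$, with monotonicity.  The connective clauses
agree.  A witness in $V_m$ lies in $V_{m+d}$.  A challenge to a universal
formula comes from a level $m'$ with $m+d\le m'\le M$.  That level forces
the instance, which is then verified at level $m'+d$, as required.

By Lemma~\ref{lem:finite}, level $n$ forces $\Phi$.  Since
$h_i+|\Phi|\le h_{i+1}$, the claim gives the goal.
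\end{proof}

\section{Self-Verification}
\label{sec:self}

It remains to find the number $B$.  The code of the derivation supplies it.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Soundness was shown at the start of Section~\ref{sec:sem}.  Reason in
$\FS+E$.  Let numbers $p,q$ code $U$-derivations, and let $L$ be the larger
of their lengths.  Each judgment takes at least two characters, so we may
take $s=\lfloor L/2\rfloor$ and $\ell=L+c$, with $c$ fixed.  In cardinal
arithmetic, \eqref{eq:par} gives $B\le c'L^5\,2^{L/2}$, with $c'$ fixed.
If $L$ exceeds a certain standard bound, then
\[
B\le2^L\le\beta^{L-1}\le\max(p,q).
\]
Otherwise $B$ is at most a fixed standard number.  Either way $B$ exists as
a number, so Section~\ref{sec:sem} applies.  Note that $M_s=n_0+3K$.  Put
$n_1=n_0+d_s\le n_0+K$.  By Lemma~\ref{lem:sound}, a conclusion with empty
context is verified at grade $s$ and level $n_1$, under the constant
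assignment $0$.

For (i), suppose the conclusions are $\vdash\varphi$ and
$\vdash\neg\varphi$.  Lemma~\ref{lem:duel} gives $n_1+K>M_s$, which is
false.  Taking for one derivation a fixed derivation of $0=0$ gives
$\Con(U)$.

For (ii), let $p=q$ code a derivation of the fixed sentence
$\sigma\equiv\neg\forall x\,\neg\theta$.  As $n_1\le M_s$, some
$b\in V_{n_1}$ has $n_1\Vdash_s\neg\neg\theta(b)$.  If $\theta(b)$ were
false in $\mathfrak V$, Lemma~\ref{lem:bounded} would give
$n_1+\ell\Vdash_s\neg\theta(b)$.  Lemma~\ref{lem:duel} would then give
$n_1+\ell+K>M_s$, which is again false.  So $\theta(b)$ holds in
$\mathfrak V$.  It is true, because $n_1+\ell\le B$ excludes truncation.

Thus $\FS+E$ proves (i), which is the universal closure of a bounded
formula, and proves $\forall p\,\exists x\,(\Prf_U(p,\gn\sigma)\to\theta)$.
By Lemma~\ref{lem:transfer}, $\FGA+E$ derives both.  The latter yields
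(ii).
\end{proof}

\begin{cor}[decided provability without L\"ob's rule]
\label{cor:lob}
Let $U$ be as in Theorem~\ref{thm:pos}, with the optional axioms.  Then $U$
derives $\Prov_U(\gn\varphi)\dec$ for each $\varphi$, and
$\Prov_U(\gn\sigma)\to\sigma$ for each $\Sigma_1$ sentence $\sigma$.  It is
not closed under L\"ob's rule.
\end{cor}

\begin{proof}
Decide the $\Pi_1$ sentence $\forall p\,\neg\Prf_U(p,\gn\varphi)$, and use
(ii).  L\"ob's rule would now yield every $\Sigma_1$ sentence, contrary to
soundness.
\end{proof}

\begin{rem}[universal strength]
Let $T\supseteq\EA$ be a consistent, elementarily axiomatized arithmetic.
Let $E$ consist of the axiom ``the cardinality of $x$ does not code a
$T$-proof of a contradiction.''  Since $\EA+\Con(T)$ proves every $\Pi_1$
theorem of $T$, Lemma~\ref{lem:transfer} shows that the self-verifying
system $\FGA+E$ derives the translations of all of them.
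\end{rem}

\section{Where G\"odel's Theorem Returns}
\label{sec:godel}

Throughout this section $U$ is an elementary extension of \FGA.  We use
Lemma~\ref{lem:transfer} without comment to obtain fixed derivations of
arithmetical facts with free variables.  An instance of such a fact costs
one copy of its derivation and a bounded number of uses of \emph{sub}.

\subsection{Outrunning the Codes}

Call a formula \emph{simple} if it is built from the relations $x<y$,
$x=y$, $z=x+y$ and $z=xy$ on numbers, by connectives and by quantifiers
bounded by variables.

\begin{lem}[numerical instances]
\label{lem:num}
For each simple $\theta$ there is a $c$ such that \EA{} proves the
following.  If $k\ge2$ and $n_1,\dots,n_r\le k$, then the true one of
$\theta(\bar n_1,\dots,\bar n_r)$ and its negation has an \FGA-derivation
of length at most $k^c$.
\end{lem}

\begin{proof}
This is the usual proof of $\Sigma_1$-completeness.  \FGA{} derives the
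laws of $0$ and $S$, the recursion clauses for order, sum and product, and
the uniqueness of sums and products.  Unrolling these on numerals settles
an atom in polynomially many steps, each of polynomial length.  For a false
sum or product, compute the true value, which is at most $k^2$, and use
uniqueness.  A connective joins the derivations for its parts.  A bounded
quantifier needs at most $k+1$ derivations for its matrix, joined by the
fixed lemmas that reduce the bounds $0$ and $Sy$.  The nesting depth is
fixed, so the total length is polynomial, provably in \EA.
\end{proof}

Say that $U$ \emph{outruns its codes} if there is an exponential term
$f(k)$ with the following property.  For each $c$ there is a $k_c$ such
that \EA{} proves: for all $k\ge k_c$, there is a $U$-derivation of
$\Ex(f(\bar k))$ whose length $\lambda$ satisfies
$\beta^{\lambda+k^c}\le f(k)$.

\begin{lem}[the diagonal argument]
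\label{lem:diag}
If $U$ is consistent and outruns its codes, then it does not derive
$\Con(U)$.
\end{lem}

\begin{proof}
Consider the statement ``$z$ codes a formula $\xi$ with one free variable,
and $U$ derives $\neg\xi(\bar z)$.''  In \EA{} it is equivalent to
$\exists k\,\theta(k,z)$ for a simple $\theta$, where $\theta(k,z)$ implies
that $k$ bounds $z$ and the code of such a derivation.  To obtain $\theta$,
use the bounded definition of the graph of exponentiation
\cite[Chapter~V]{hp}, and let $k$ bound all intermediate values.  Let $g$
be the code of
\[
\xi(z)\equiv\exists k\,\exists y\,\bigl(\theta(k,z)\land y=f(k)\bigr),
\]
and put $\psi\equiv\xi(\bar g)$.

If $\theta(k,g)$ held for an actual $k$, then $U$ would derive $\neg\psi$.
It would also derive $\psi$, with the numerals of $k$ and $f(k)$ as
witnesses.  By consistency, $\theta(k,g)$ is false for every $k$.  So $U$
does not derive $\neg\psi$.

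Now reason in \EA, and assume $\theta(k,g)$ with $k$ large.  There is a
derivation of $\neg\psi$ of length at most $k$.  There is one of
$\theta(\bar k,\bar g)$ of polynomial length, by Lemma~\ref{lem:num}, and
one of $\Ex(f(\bar k))$ of length $\lambda$.  Joining them, each used once,
gives a derivation of $0\ne0$ of length at most $\lambda+k^c$, for a fixed
$c$.  Its code is at most $f(k)$ once $k\ge k_c$.  For each of the finitely
many small $k$, \EA{} refutes $\theta(k,g)$ outright.

Consequently \FGA{} derives the bounded formula
\[
\theta(k,\bar g)\land y=f(k)\;\to\;\exists p{\in}Sy\;\Prf_U(p,\gn{0\ne0}).
\]
Its antecedent is decided.  From $\Con(U)$ we could refute that antecedent
and generalize on $y$ and $k$, deriving $\neg\psi$.  We have seen that this
is impossible.
\end{proof}

\subsection{Multipliers}

Put $\Step(e)\equiv\forall x\,\exists y\,(\Ord(x)\to y=x+e)$.  The system
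\FGA{} derives $\Step(1)$, and it derives $\Ex(e)$ from $\Step(e)$.  A
\emph{multiplier} is a formula $\chi(v)$ such that $U$ derives
\[
\chi(v),\ \Step(m)\vdash\Step(vm),
\]
with $v$ and $m$ free.  For example, $v=\bar2$ is a multiplier, since the
hypothesis $\Step(m)$ can be used twice.

\begin{lem}[iteration]
\label{lem:iter}
For each multiplier $\chi$ there is a constant $C$ such that, provably in
\EA, the judgment
\[
J_k:\qquad\chi(v),\ \Step(m)\vdash\Step\bigl(v^{2^{\bar k}}m\bigr)
\]
has a derivation of length at most $C2^k$, for every $k$.
\end{lem}

\begin{proof}
The judgment $J_0$ has a fixed derivation.  For $J_{k+1}$ take two copies
of the derivation of $J_k$.  The first gives a number $m'=v^{2^k}m$, and
$\Step(m')$.  The second, followed by \emph{sub}, gives
$\Step(v^{2^k}m')$, and hence $\Step(v^{2^{k+1}}m)$.  Eliminate $m'$ by
$\neg\forall E$.  The connecting inferences have a fixed shape and use a
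fixed set of variables.  Only the numeral $\bar k$ varies.  The lengths
therefore satisfy $\lambda_{k+1}\le2\lambda_k+C_1(k+1)$, for a fixed $C_1$.
By induction, $\lambda_k+C_1(k+2)\le2^k(\lambda_0+2C_1)$.
\end{proof}

The variable $v$ is still free here, so $C$ does not depend on its value.

\begin{lem}[large multipliers]
\label{lem:mult}
If $\chi$ is a multiplier and $U$ derives $\chi(\bar N)$ for every $N$,
then $U$ outruns its codes.
\end{lem}

\begin{proof}
Take $C$ from Lemma~\ref{lem:iter}.  Put $N=\beta^{C+1}$ and
$f(k)=N^{2^k}$.  In $J_k$ substitute $\bar N$ for $v$ and $\bar1$ for $m$,
and cut with fixed derivations of the two hypotheses.  This gives a
derivation of $\Ex(f(\bar k))$ of length $\lambda\le C2^k+O(k)$.  For each
$c$ and all large $k$ we have $\lambda+k^c\le(C+1)2^k$.
\end{proof}

\subsection{Every Other Pattern Yields Large Multipliers}

Lemma~\ref{lem:mult} puts no bound on the lengths of the derivations of
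$\chi(\bar N)$.  We may therefore find them by a model construction.

\begin{lem}[from a counterexample to a multiplier]
\label{lem:key}
Suppose $U$ derives all bounded instances of a pattern $\Phi$ that is not
linearly valid.  Then there is a multiplier $\chi$ such that $U$ derives
$\chi(\bar N)$ for every $N$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:finite}, $\Phi$ fails at level $0$ of a finite chain
$A_0\subseteq\dots\subseteq A_r$.  We may take its elements to be natural
numbers, with $0\in A_0$.  Define formulas in $x,m,v$ by
\[
Q_0\equiv\Ex(x+vm),\qquad
Q_{j+1}\equiv Q_0\lor
  \exists u\,\bigl(\Ord(u)\land\forall y\,(y=u+m\to Q_j)\bigr).
\]
Informally, $Q_j$ offers to produce $x+vm$ after at most $j$ requests to
add $m$ to a number.  The hypothesis $\Step(m)$ meets each request, so
$Q_j,\Step(m)\vdash Q_0$ is derivable, by induction on $j$.  Hence
\[
\chi(v)\equiv\forall m\,\forall x\,(\Ord(m)\land\Ord(x)\to Q_r)
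\]
is a multiplier.  Fix $N$, substitute $\bar N$ for $v$ throughout, and
suppose that $U$ does not derive $\chi(\bar N)$.

\emph{A chain of saturated sets.}  Since $\Ord$ is decided,
$\Ord(m),\Ord(x)\nvdash Q_r$.  Extend these hypotheses to a saturated
$\Delta_0$ omitting $Q_r$.  We build saturated sets
$\Delta_0\subseteq\dots\subseteq\Delta_r$ with $Q_{r-j}\notin\Delta_j$.

Given $\Delta_j$ with $j<r$, let $i$ be the greatest index at most $N$ for
which $\Ex(x+\bar\imath m)\in\Delta_j$.  The index $0$ qualifies, and $i<N$
because $Q_0\notin\Delta_j$.  Choose $u$ with
$(u=x+\bar\imath m)\in\Delta_j$.  Then
$\forall y\,(y=u+m\to Q_{r-j-1})\notin\Delta_j$.  The equation is decided,
so for a fresh $y$ we have
\[
\Delta_j,\ y=u+m\ \nvdash\ Q_{r-j-1}.
\]
Saturate these hypotheses to obtain $\Delta_{j+1}$.  The formula
$\rho_{j+1}\equiv\Ex(x+\overline{i{+}1}\,m)$ belongs to $\Delta_{j+1}$ and
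not to $\Delta_j$.  Put $\rho_0\equiv\exists w\,(w=w)$.  For all
$j,j'\le r$ we now have
\begin{equation}
\label{eq:rho}
\rho_j\in\Delta_{j'}\quad\text{if and only if}\quad j\le j' .
\end{equation}
Write $\rho_j$ as $\exists w\,\eta_j(w)$, where $\eta_j$ is bounded and has
parameters among $x,m$.

\emph{Projecting onto the counterexample.}  For $a\in A_r\setminus\{0\}$,
let $j(a)$ be the first level containing $a$.  Let $H_a(z)$ be the bounded
formula saying that $z$ is a pair $\langle\bar a,w\rangle$ with
$\eta_{j(a)}(w)$.  Let $H_0(z)$ say that none of these holds.  The $H_a$
provably partition the universe.  So for each term $t$ of $\Delta_j$ there
is exactly one $a$ with $H_a(t)\in\Delta_j$.  Call it $\hat t$.  It does
not change as $j$ grows.

The map $t\mapsto\hat t$ takes the terms of $\Delta_j$ \emph{onto} $A_j$.
For $a\ne0$ this follows from \eqref{eq:rho} and saturation, since
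$\exists z\,H_a(z)$ and $\rho_{j(a)}$ are interderivable.  The value $0$ is
taken by the term $0$.

Form the bounded instance $\Phi^*$ by replacing each $P(z_1,\dots,z_n)$
with the disjunction of the formulas $\bigwedge_iH_{a_i}(z_i)$, over the
tuples $\vec a$ that satisfy $P$ in the finite chain.  Empty disjunctions
and conjunctions are $0\ne0$ and $0=0$.  For subformulas and negated
subformulas $\Psi$ of $\Phi$, we claim:
\[
\text{if }\Psi^*(\vec t\,)\in\Delta_j,\text{ then level $j$ forces }
\Psi(\hat t_1,\dots,\hat t_n).
\]
Induct on $\Psi$.  Literals are handled by the partition and consistency,
and connectives by saturation.  A negated universal has a witness among the
terms of $\Delta_j$, whose image lies in $A_j$.  For a universal formula,
let $j'\ge j$ and $a\in A_{j'}$.  Choose a term $t$ of $\Delta_{j'}$ with
$\hat t=a$.  The instance at $t$ lies in $\Delta_{j'}$, so level $j'$
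forces the instance at $a$.

By hypothesis $\Phi^*\in\Delta_0$.  So level $0$ forces $\Phi$, a
contradiction.
\end{proof}

\subsection{The Tier Inversion}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:diag}, it suffices to show that $U$ outruns its codes.
Case (a) is Lemmas~\ref{lem:key} and~\ref{lem:mult}.  In case (b), apply
Lemma~\ref{lem:mult} to $\chi(v)\equiv\forall m\,(\Ord(m)\to\Step(vm))$.
Each $\chi(\bar N)$ follows by $N$ additions.

For (c), let $C$ be the constant of Lemma~\ref{lem:iter} for the multiplier
$v=\bar2$.  Choose $r$ with $2^r\ge\beta^{C+1}$, and put $f(k)=2^{r2^k}$.
Given $k$, consider the $\Pi_2$ sentences
\[
\pi_i\equiv\Step\bigl(2^{i\,2^{\bar k}}\bigr)\qquad(0\le i\le r).
\]
The sentence $\pi_0$ follows from $\Step(1)$.  From $\pi_i$ and
$\neg\pi_{i+1}$ we obtain the number $m=2^{i2^k}$, with $\Step(m)$ and
$\neg\Step(2^{2^{\bar k}}m)$.  The $r$ axioms $\pi_i\dec$, for
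$1\le i\le r$, therefore give
\[
\pi_r\ \lor\ \exists m\,\bigl(\Step(m)\land\neg\Step(2^{2^{\bar k}}m)\bigr)
\]
by a derivation of length polynomial in $k$.  A \emph{single} copy of
$J_k$, with $\neg E$, eliminates the second disjunct.  We get $\pi_r$, and
so $\Ex(f(\bar k))$, with length $C2^k+k^{O(1)}$.  The construction is
verifiable in \EA, and $f(k)\ge\beta^{(C+1)2^k}$.
\end{proof}

\begin{cor}[tier inversion]
\label{cor:inv}
The systems \FGA{} and $\FGA+\mathrm{ATI}$ are both sound.  The first
derives its own consistency.  The second does not, and neither does any of
its consistent elementary extensions.
\end{cor}

The loss can be located on the ladder of decidedness principles
in~\cite{ford}.  Its first rung decides each search at each numeral, and
its second decides searches at a free variable.  Over \FGA, the first rung
preserves self-verification, by Theorem~\ref{thm:pos}.  The second consists
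of the bounded instances of ATI's pattern, and destroys it.

\begin{rem}[trees are needed]
Suppose derivations are instead lists in which a judgment may be cited
repeatedly.  The two copies of $J_k$ in Lemma~\ref{lem:iter} can then be
shared, so $\Ex(2^{2^{\bar k}})$ has a derivation of length $O(k^2)$.  The
proof of Lemma~\ref{lem:diag} applies unchanged to lists.  Hence no
consistent elementary extension of \FGA{} derives the consistency statement
for its list derivations.
\end{rem}

\section{Related Work}
\label{sec:related}

\paragraph{Grounded arithmetic.}
The logical rules, ATI, and the idea that decidedness might be paid for
with self-verification are Ford's~\cite{ford}.  His proposed mechanism is
that decided provability reactivates L\"ob's argument.
Corollary~\ref{cor:lob} shows that, over our base, deciding each individual
provability statement is not enough for this.

\paragraph{Self-verifying theories.}
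Willard~\cite{willard01} obtains cut-free consistency with total addition,
and Hilbert-style consistency without total successor, using
self-referential axioms.  Playing the size of a G\"odel number against the
numbers its proof can construct is his idea.  Pakhomov~\cite{pakhomov}
dispenses with self-reference in a classical set theory whose finite
subtheories have finite models.  We take from him the set-theoretic axioms
and the use of $V_p$ to analyze the proof with code $p$.  Our axioms have
no finite model, which is why we need the delay and the horizon.
Beklemishev and Shamkanov~\cite{bs} isolate the role of contraction in
G\"odel's argument, and note the lack of convincing mathematical
counterexamples over weak logics.  \FGA{} is a counterexample that keeps
contraction.

\paragraph{Second incompleteness for weak theories.}
Pudl\'ak's theorem is in~\cite{pudlak}.  Solovay's unpublished version for
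total successor is reported in~\cite{willard16}.  These apply to much
weaker axioms than ours, but assume classical logic.  They make the failure
of self-verification under full ATI expected.  The new content of
Theorem~\ref{thm:neg}(a) is that every pattern outside the linearly valid
ones suffices.  Lemma~\ref{lem:iter} is a form of Solovay's shortening of
cuts, and the sentence in Lemma~\ref{lem:diag} adapts Jeroslow's sentence
asserting its own refutability~\cite{jeroslow}.

\paragraph{Feasibility and linear models.}
Bounding the numbers reached by short proofs goes back to
Parikh~\cite{parikh}.  Our verification relation belongs to the family of
asymmetric interpretations, used for theories of truth by
Cantini~\cite{cantini}.  Visser and Wehmeier showed that quantifier
alternation without nested implication is weak in intuitionistic
induction~\cite{wehmeier}.  Linear Kripke models are the semantics of
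Dummett's logic~\cite{dummett}, studied with growing domains by
Corsi~\cite{corsi}.  Lemma~\ref{lem:transfer} is a version of the familiar
conservativity of classical over coherent logic, and
Lemma~\ref{lem:finite} is a selective filtration argument.

\section{Conclusion and Outlook}
\label{sec:concl}

Over grounded finite set theory, with tree derivations coded by von Neumann
numbers, G\"odel's second theorem returns at a boundary that can be
described without mentioning arithmetic.  The status rules compatible with
self-verification are exactly the linearly valid ones, and finitely many
rules that are safe separately are safe together.  ATI lies beyond this
boundary, so the inversion that Ford envisaged does occur for \FGA.

Three questions remain.  Lemma~\ref{lem:finite} decides which side a rule
falls on, but we do not know the complexity of that problem.  The
projection in Lemma~\ref{lem:key} is not injective, so patterns that
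mention true equality need a further argument.  Finally, our circular
definitions are first-order.  It would be useful to know how much of RGA's
untyped $\lambda$-calculus can be added before derivations outrun their
codes.

\begin{thebibliography}{99}

\bibitem{bs} L.~Beklemishev and D.~Shamkanov.  Some abstract versions of
G\"odel's second incompleteness theorem based on non-classical logics.
arXiv:1602.05728, 2016.

\bibitem{cantini} A.~Cantini.  Notes on formal theories of truth.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik},
35:97--130, 1989.

\bibitem{corsi} G.~Corsi.  Completeness theorem for Dummett's LC quantified
and some of its extensions.  \emph{Studia Logica}, 51:317--335, 1992.

\bibitem{dummett} M.~Dummett.  A propositional calculus with denumerable
matrix.  \emph{Journal of Symbolic Logic}, 24:97--106, 1959.

\bibitem{ford} B.~Ford.  Idealizing useful fictions in Omega Grounded
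Arithmetic.  arXiv preprint, August 2026.

\bibitem{hp} P.~H\'ajek and P.~Pudl\'ak.  \emph{Metamathematics of
First-Order Arithmetic}.  Springer, 1993.

\bibitem{jeroslow} R.~G. Jeroslow.  Redundancies in the Hilbert--Bernays
derivability conditions for G\"odel's second incompleteness theorem.
\emph{Journal of Symbolic Logic}, 38:359--367, 1973.

\bibitem{kripke} S.~Kripke.  Outline of a theory of truth.  \emph{Journal
of Philosophy}, 72:690--716, 1975.

\bibitem{pakhomov} F.~Pakhomov.  A weak set theory that proves its own
consistency.  arXiv:1907.00877, 2019.

\bibitem{parikh} R.~Parikh.  Existence and feasibility in arithmetic.
\emph{Journal of Symbolic Logic}, 36:494--508, 1971.

\bibitem{pudlak} P.~Pudl\'ak.  Cuts, consistency statements and
interpretations.  \emph{Journal of Symbolic Logic}, 50:423--441, 1985.

\bibitem{wehmeier} K.~F. Wehmeier.  Fragments of HA based on
$\Sigma_1$-induction.  \emph{Archive for Mathematical Logic}, 37:37--49,
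1997.

\bibitem{willard01} D.~E. Willard.  Self-verifying axiom systems, the
incompleteness theorem and related reflection principles.  \emph{Journal of
Symbolic Logic}, 66:536--596, 2001.

\bibitem{willard16} D.~E. Willard.  On how the introducing of a new
$\theta$ function symbol into arithmetic's formalism is germane to devising
axiom systems that can appreciate fragments of their own Hilbert
consistency.  arXiv:1612.08071, 2016.

\end{thebibliography}

\end{document}
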